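\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On Nonexpansive Terminal Embeddings of Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

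\begin{document}

\maketitle

\begin{abstract}
We prove that every set $X\subseteq\R^d$ has a terminal embedding with distortion $\eps$ and embedding dimension $\mathcal O(\eps^{-2}w(S_X)^2)$ that is $1$-Lipschitz on all of $\R^d$. Here $w(S_X)$ is the Gaussian width of the unit secants of $X$, and nothing is assumed about the reach. For $n$ points the dimension is $\mathcal O(\eps^{-2}\log n)$, as in the Johnson--Lindenstrauss lemma. We also show that convex hull distortion, the standard criterion for extending a linear map to a terminal embedding, is too weak for this purpose: it yields nonexpansive extensions with distortion of order $\eps\sqrt{\log(1/\eps)}$, and in general no better. We replace it by a condition on martingales, which we verify for random projections by a Gaussian comparison argument.
\end{abstract}

\section{Introduction}

Fix $\eps\in(0,1)$ and a set $X\subseteq\R^d$ with at least two points. Following Elkin, Filtser and Neiman \cite{EFN}, we call $f\colon\R^d\to\R^m$ a \emph{terminal embedding of $X$ with distortion $\eps$} when
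\begin{equation}\label{eq:terminal}
(1-\eps)\|u-x\|\le\|f(u)-f(x)\|\le(1+\eps)\|u-x\|\qquad\forall\,x\in X\quad\forall\,u\in\R^d.
\end{equation}
If $|X|=n$, the Johnson--Lindenstrauss lemma \cite{JL} gives \eqref{eq:terminal} for $u\in X$ with $m=\mathcal O(\eps^{-2}\log n)$. Narayanan and Nelson \cite{NN}, improving on \cite{MMMR}, showed that the same dimension suffices for all $u\in\R^d$. For arbitrary sets, Chiclana, Iwen and Roach \cite{CIR} obtained $m=\mathcal O(\eps^{-2}w(S_X)^2)$, where
\[
S_X=\overline{\left\{\frac{x-y}{\|x-y\|}\colon x\ne y\in X\right\}},\qquad w(S)=\EE\sup_{x\in S}\ip{g}{x},
\]
and $g$ is a standard Gaussian vector.

These constructions treat each $u$ separately, so they do not compare the images of two nearby points outside $X$. Brugiapaglia, Chiclana, Hoheisel and Iwen \cite{BCHI} asked how regular a terminal embedding of this dimension can be. They made it locally $\frac12$-H\"older almost everywhere for finite $X$, and locally $\frac14$-H\"older near $X$ when $X$ has positive reach.

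There is a classical way to extend an embedding of $X$ that has the opposite strengths. Kirszbraun's theorem \cite{Kir} extends any Lipschitz map between subsets of Euclidean spaces to the whole domain space, with the same Lipschitz constant. This extension may, however, send a point far from $X$ onto the image of $X$. We show that one map can have both properties, with no increase in the order of the dimension. It preserves every distance to $X$, and it is \emph{nonexpansive}, that is, $1$-Lipschitz on $\R^d$.

\subsection{Motivation for nonexpansiveness}

A Lipschitz constant equal to $1$ has consequences that weaker moduli of continuity do not have.
\begin{itemize}
\item \textbf{Noise is never amplified.} A nonexpansive map with property \eqref{eq:terminal} satisfies
\[
(1-\eps)\|u-v\|-2\dist(v,X)\le\|f(u)-f(v)\|\le\|u-v\|\qquad\forall\,u,v\in\R^d.
\]
In particular, its values on a $\delta$-net determine it to within $\delta$.
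\item \textbf{Several free points can be handled together.} Suppose the unknown in a problem is a path, a tree or a network of centers. Its image keeps all of its distances to the data, and none of its internal distances grows. With a Lipschitz constant such as $2$, the accuracy $1+\eps$ would be lost.
\end{itemize}

\subsection{Contributions}

The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Our main result is the following.

\begin{theorem}[Nonexpansive terminal embeddings]\label{thm:main}
For every $X\subseteq\R^d$ with at least two points and every $\eps\in(0,1)$, there are $m=\mathcal O(\eps^{-2}w(S_X)^2)$ and $f\colon\R^d\to\R^{m+1}$ such that
\begin{align*}
\|f(u)-f(v)\|&\le\|u-v\|&&\forall\,u,v\in\R^d,\\
\|f(u)-f(x)\|&\ge(1-\eps)\|u-x\|&&\forall\,x\in X\quad\forall\,u\in\R^d.
\end{align*}
On $X$, the map $f$ agrees with a linear map.
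\end{theorem}

An $n$-point set has $w(S_X)^2\le C\log n$. A compact $k$-dimensional submanifold without boundary, with $k\ge2$, volume $V$ and reach $\tau$, has $w(S_X)^2\le C\big(k+\log(2+V/(\omega_k\tau^k))\big)$, where $\omega_k$ is the volume of the unit ball of $\R^k$ \cite[Theorem 4.5]{IST}. This gives the two cases of most interest.

\begin{corollary}
Nonexpansive terminal embeddings with distortion $\eps$ exist in dimension $\mathcal O(\eps^{-2}\log n)$ for $n$-point sets, and in dimension $\mathcal O\big(\eps^{-2}(k+\log(2+V/(\omega_k\tau^k)))\big)$ for manifolds as above.
\end{corollary}

\begin{remark}
For $\eps\ge\min\{n,d\}^{-0.49}$ the first bound is optimal in the worst case, even for embeddings of $X$ alone \cite{LN}. The regularity is optimal too. A terminal embedding has Lipschitz constant at least $1-\eps$. If it lowers the dimension, it is not differentiable at any point of $X$, since the derivative would be injective. We note that Theorem \ref{thm:main} is an existence statement: its last step is a compactness argument, and we do not give a fast algorithm for evaluating $f$.
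\end{remark}

The constructions in \cite{NN,CIR,BCHI} start from a matrix $\Pi$ that provides \emph{$\eps$-convex hull distortion} for $S_X$, meaning that $\big|\|\Pi x\|-\|x\|\big|\le\eps$ on $\conv(S_X)$. Our second result determines what this property is worth for our problem. Call $F$ an \emph{$\eta$-extension} of $\Pi$ if it is a $(1+\eta)$-Lipschitz terminal embedding with distortion $\eta$ and $F(x)=(\Pi x,0)$ on $X$. Then $F/(1+\eta)$ is nonexpansive and has distortion $2\eta$.

\begin{theorem}[Convex hull distortion]\label{thm:hull}
Let $0<\eps<c$.
\begin{enumerate}
\item[(i)] If $\Pi\in\R^{m\times d}$ provides $\eps$-convex hull distortion for $S_X$, then it has an $\eta$-extension into $\R^{m+1}$ with $\eta\le C\eps\sqrt{\log(1/\eps)}$.
\item[(ii)] There are a finite set $X$ and a matrix $\Pi$ providing $\eps$-convex hull distortion for $S_X$ such that every $\eta$-extension of $\Pi$, in any dimension, has $\eta\ge c\eps\sqrt{\log(1/\eps)}$.
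\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} therefore calls for a stronger property of random matrices. Convex hull distortion controls one average of secants at a time. We need to control a whole hierarchy of averages.

By a \emph{martingale of length $J$} we mean a sequence $r=(r_0,\dots,r_{J-1})$ of random vectors in $\R^d$, on a finite probability space, with $r_j=\E[r_0\mid\F_j]$ for some $\sigma$-algebras $\F_0\supseteq\dots\supseteq\F_{J-1}$. Let $K\subseteq\R^d$ be compact, convex and symmetric, and let $\|x\|_K=\inf\{t>0\colon x\in tK\}$. For a symmetric matrix $E$ define
\begin{equation}\label{eq:norm}
\N_K(r)=\E\|r_0\|_K^2+\sum_j4^j\,\E\|r_j\|^2,\qquad
\|E\|_{K,J}=\sup_{\N_K(r)\le1}\Big|\sum_j2^j\,\E\ip{Er_j}{r_j}\Big|,
\end{equation}
where the supremum is over all martingales of length $J$. We write $\E$ for expectations on the space of a martingale, and $\EE$ for expectations over Gaussian vectors and random matrices.

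\begin{theorem}[A Gaussian inequality for martingales]\label{thm:gauss}
Let $K$ be a compact, convex, symmetric subset of $\{x\in\R^d\colon\|x\|\le2\}$. Let $H$ be a standard Gaussian element of the space of symmetric $d\times d$ matrices with the Frobenius inner product. Then
\[
\EE\|H\|_{K,J}\le C\,(w(K)+1)\qquad\forall\,J\ge1.
\]
\end{theorem}

Estimating the $J$ terms separately gives this bound with an extra factor $\sqrt J$. That factor is the loss in Theorem \ref{thm:hull}, and removing it is the main work of the paper.

\subsection{Previous work}

Appending $\dist(u,X)$ to a Kirszbraun extension, as in \cite{EFN}, gives a Lipschitz map that preserves distances to $X$ up to a constant factor. To make the distortion small, the papers \cite{MMMR,NN,CIR} take a point $u_{NN}\in\overline X$ nearest to $u$ and set
\[
f(u)=\Big(\Pi u_{NN}+u',\ \sqrt{\|u-u_{NN}\|^2-\|u'\|^2}\Big),
\]
with $u'$ supplied by the minimax theorem. The H\"older estimates of \cite{BCHI}, the work closest to ours, come from choosing the admissible $u'$ of least norm.

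Extensions that control all pairs from both sides are studied in \cite{MMMR,BMMM}. They cannot lower the ambient dimension, and they may turn distortion $\eps$ into distortion of order $1/\log^2(1/\eps)$ \cite[Theorem 1.3]{MMMR}. Nonexpansive terminal embeddings into $\ell_2$, with no bound on the dimension, are a tool in \cite{CMMV}.

Several of our steps adapt known ideas. We apply the minimax argument of \cite{MMMR} to all query points at once. The dual problem then involves a Markov chain, as in Ball's extension theorem \cite{Ball}, and we pass from the chain to a martingale following Rota \cite{Rota}. Section \ref{sec:gauss} uses Maurey's sampling method \cite{Pisier} and the comparison of Chevet and Gordon \cite{Gordon}. Section \ref{sec:proj} compares orthogonal and Gaussian matrices by conditioning, in the manner of \cite{MP}, and halves the dimension repeatedly, as Jain \cite{Jain} does in proving the sharp form of the Johnson--Lindenstrauss lemma.

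\subsection{Roadmap}

Section \ref{sec:opt} constructs an extension of $\Pi$ from a bound on $\|\Pi^T\Pi-I\|_{K,J}$. Theorems \ref{thm:gauss}, \ref{thm:main} and \ref{thm:hull} are proved in Sections \ref{sec:gauss}, \ref{sec:proj} and \ref{sec:hull}, in that order.

\section{Constructing nonexpansive terminal embeddings via duality}\label{sec:opt}

We begin with two remarks on \eqref{eq:norm}. First, a martingale can be \emph{continued by zeros} without changing the matrices $\E r_jr_j^T$. To do so, multiply it by an independent random sign, adjoin the sign to $\F_0,\dots,\F_{J-1}$, and let all later $\sigma$-algebras be trivial. Hence $\|E\|_{K,J}$ is nondecreasing in $J$. Second, testing on the constant martingale $(x,\dots,x)$ of length $j+1$ gives
\begin{equation}\label{eq:single}
|\ip{Ex}{x}|\le\|E\|_{K,J}\big(2^{-j}\|x\|_K^2+2^j\|x\|^2\big)\qquad(x\in\operatorname{span}K,\ 0\le j<J).
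\end{equation}

In this section $K=\conv(S_X)$. For $\eps\in(0,1)$ put $J_\eps=\lceil\log_2(1+1/\eps)\rceil$, so that $1+1/\eps\le2^{J_\eps}\le4/\eps$. We say that $\Pi\in\R^{m\times d}$ provides \emph{$\eps$-martingale distortion} for $S_X$ if
\[
\|\Pi^T\Pi-I\|_{K,J_\eps}\le\eps.
\]
By \eqref{eq:single} with $j=0$, such a matrix satisfies
\begin{equation}\label{eq:JL}
\big|\|\Pi(x-y)\|^2-\|x-y\|^2\big|\le2\eps\|x-y\|^2\qquad\forall\,x,y\in X.
\end{equation}

\begin{proposition}\label{prop:extension}
If $\eps<1/200$ and $\Pi$ provides $\eps$-martingale distortion for $S_X$, then $\Pi$ has a $200\eps$-extension into $\R^{m+1}$.
\end{proposition}

We fix such $\eps$ and $\Pi$ for the rest of the section.

\subsection{An estimate for Markov generators}

Let $\mu$ be a measure with full support on a finite set $\Omega$. For vector-valued functions on $\Omega$ we write $\ip{\cdot}{\cdot}_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $\|r\|_{K,\mu}^2=\sum_\omega\mu_\omega\|r(\omega)\|_K^2$. Operators on $L^2(\mu)$ act on each coordinate.

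\begin{lemma}\label{lem:generator}
Let $\LL$ be self-adjoint and positive definite on $L^2(\mu)$, with nonpositive off-diagonal entries. Let $r\colon\Omega\to\operatorname{span}K$ and $\zeta=\LL^{-1}r$. Then
\[
\ip{r}{\zeta}_\mu-\ip{\Pi r}{\Pi\zeta}_\mu\le3\eps\|r\|_{K,\mu}^2+\eps\|\zeta\|_\mu^2.
\]
\end{lemma}

\begin{proof}
We first reduce to the case where $-\LL$ generates a Markov chain. The matrices $P_t=e^{-t\LL}$ have nonnegative entries, so $\psi=\LL^{-1}\mathbf 1=\int_0^\infty P_t\mathbf 1\,dt$ is positive. Replacing $(\mu,\LL,r)$ by $(\psi^2\mu,\psi^{-1}\LL\psi,r/\psi)$ changes neither side of the inequality, and it makes the row sums $k(\omega)$ of $\LL$ positive. Now consider the chain on $\Omega\times\{\pm1\}$ that moves from $\omega$ to $\omega'\neq\omega$ at rate $-\LL_{\omega\omega'}$ and flips the sign at rate $k(\omega)/2$. It is reversible for the product of $\mu$ and the uniform probability on signs. On functions of the form $(\omega,\sigma)\mapsto\sigma r(\omega)$ its generator acts as $-\LL$. After normalizing the measure, we may thus assume that $P_t$ is the semigroup of a stationary reversible chain $(Y_t)$ with law $\mu$.

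Let $J=J_\eps$. For $a\in[1,2]$ put $t_j=2^ja-1$. By reversibility,
\[
r_j=(P_{t_j}r)(Y_{t_j})=\E\big[r(Y_0)\mid Y_{t_j},\dots,Y_{t_{J-1}}\big],\qquad0\le j<J,
\]
is a martingale, and $\E\|r_0\|_K^2\le\|r\|_{K,\mu}^2$. Apply the hypothesis on $\Pi$ and integrate over $a$. This gives
\[
\int_0^{2^J-1}\big(\|P_tr\|_\mu^2-\|\Pi P_tr\|_\mu^2\big)\,dt\le\eps\|r\|_{K,\mu}^2+\eps\int_0^{2^J-1}(1+t)\|P_tr\|_\mu^2\,dt.
\]
For $t\ge2^J-1$ we have $\eps(1+t)\ge1$, so the inequality remains true with both integrals taken over $[0,\infty)$. By the spectral theorem it then reads
\[
\tfrac12\ip{r}{\zeta}_\mu-\tfrac12\ip{\Pi r}{\Pi\zeta}_\mu\le\eps\|r\|_{K,\mu}^2+\tfrac\eps2\ip{r}{\zeta}_\mu+\tfrac\eps4\|\zeta\|_\mu^2.
\]
Finally, $2\ip{r}{\zeta}_\mu\le\|r\|_{K,\mu}^2+\|\zeta\|_\mu^2$ because $K$ lies in the unit ball.
\end{proof}

\subsection{The finite case}

We next place finitely many queries simultaneously, allowing a small additive error between them.

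\begin{lemma}\label{lem:finite}
Let $Y\subseteq X$ be finite and nonempty, and let $U\supseteq Y$ be a finite subset of $\R^d$. Put $\delta_u=\dist(u,Y)$ and $\eta=31\eps$. There is $\varphi\colon U\to\R^{m+1}$, equal to $(\Pi,0)$ on $Y$, such that
\begin{align}
\|\varphi(u)-\varphi(v)\|^2-\|u-v\|^2&\le\eta\big(\|u-v\|^2+\delta_u^2+\delta_v^2\big)&&\forall\,u,v\in U,\label{eq:coarse}\\
\big|\|\varphi(u)-\varphi(x)\|^2-\|u-x\|^2\big|&\le\eta\|u-x\|^2&&\forall\,u\in U\quad\forall\,x\in Y.\label{eq:term2}
\end{align}
\end{lemma}

\begin{proof}
All maps $\varphi$ below equal $(\Pi,0)$ on $Y$. By \eqref{eq:JL}, it suffices to treat $u,v\in\Omega=U\setminus Y$.

\emph{Step 1: convexity.} Given $\varphi_i=(p_i,s_i)\colon U\to\R^m\times\R$ for $i=1,2$, and $\theta\in[0,1]$, define
\[
\chi=\big(\sqrt\theta\,s_1,\ \sqrt{1-\theta}\,s_2,\ \sqrt{\theta(1-\theta)}\,(p_1-p_2)\big),\qquad\varphi=\big(\theta p_1+(1-\theta)p_2,\ \|\chi\|\big).
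\]
Then $\|\varphi(u)-\varphi(v)\|^2\le\theta\|\varphi_1(u)-\varphi_1(v)\|^2+(1-\theta)\|\varphi_2(u)-\varphi_2(v)\|^2$. Equality holds for $v\in Y$, where $\chi$ vanishes.

Write \eqref{eq:coarse} and the two halves of \eqref{eq:term2} as finitely many inequalities $\Phi_i(\varphi)\le\eta$, by dividing by the factor that multiplies $\eta$. We have shown that the vectors dominating some $(\Phi_i(\varphi))_i$ form a convex set. Suppose the lemma fails. By separation, some convex combination of the $\Phi_i$ is at least $\eta$ for every $\varphi$. Thus there are $a_{uv}=a_{vu}\ge0$ and $\sigma_{ux}\in\R$, for $u,v\in\Omega$ and $x\in Y$, with
\begin{equation}\label{eq:budget}
\tfrac12\sum_{u,v}a_{uv}\big(\|u-v\|^2+\delta_u^2+\delta_v^2\big)+\sum_{u,x}|\sigma_{ux}|\,\|u-x\|^2\le1,
\end{equation}
such that
\[
Q(\varphi)=\tfrac12\sum_{u,v}a_{uv}\|\varphi(u)-\varphi(v)\|^2+\sum_{u,x}\sigma_{ux}\|\varphi(u)-\varphi(x)\|^2
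\]
satisfies $Q(\varphi)\ge Q(\mathrm{id})+\eta$ for all $\varphi$.

\emph{Step 2: the dual problem.} Let $\mu_u=\sum_va_{uv}+\sum_x|\sigma_{ux}|$, and remove from $\Omega$ the points with $\mu_u=0$. Let $u_{NN}\in Y$ be nearest to $u$, and set $\xi(u)=u-u_{NN}$ and
\begin{align*}
r(u)&=\frac1{\mu_u}\Big(\sum_va_{uv}(v_{NN}-u_{NN})+\sum_x\sigma_{ux}(x-u_{NN})\Big),\\
(\LL z)(u)&=\frac1{\mu_u}\Big(\sum_va_{uv}(z(u)-z(v))+\sum_x\sigma_{ux}z(u)\Big).
\end{align*}
Let $Q_I$ and $Q_\Pi$ be the values of $Q$ at the maps $u\mapsto u_{NN}$ and $u\mapsto\Pi u_{NN}$. For $z\colon\Omega\to\R^m$, extended by zero, let $\varphi_z(u)=(\Pi u_{NN}+z(u),0)$. Expanding the squares gives
\[
Q(\varphi_z)=Q_\Pi-2\ip{z}{\Pi r}_\mu+\ip{z}{\LL z}_\mu,\qquad Q(\mathrm{id})=Q_I-2\ip{\xi}{r}_\mu+\ip{\xi}{\LL\xi}_\mu.
\]
We have $\|u_{NN}-v_{NN}\|^2\le3(\|u-v\|^2+\delta_u^2+\delta_v^2)$ and $\|x-u_{NN}\|\le2\|u-x\|$. Also $\|x-y\|_K=\|x-y\|$ for $x,y\in X$. So \eqref{eq:JL}, \eqref{eq:budget} and Jensen's inequality give
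\begin{equation}\label{eq:three}
|Q_\Pi-Q_I|\le8\eps,\qquad\|r\|_{K,\mu}^2\le6,\qquad\|\xi\|_\mu^2\le1.
\end{equation}

Since $Q(\varphi_z)$ is bounded below, $\LL$ is positive semidefinite. Apply Lemma \ref{lem:generator} to $\LL+2\eps I$, and let $\zeta=(\LL+2\eps I)^{-1}r$ and $z=\Pi\zeta$. Then
\[
Q(\varphi_z)-Q_\Pi\le-\ip{\Pi r}{\Pi\zeta}_\mu\le-\ip{r}{\zeta}_\mu+\eps\|\zeta\|_\mu^2+18\eps.
\]
On the other hand, completing the square and using $\|\zeta\|_\mu^2\le2\|\xi-\zeta\|_\mu^2+2\|\xi\|_\mu^2$,
\[
Q(\mathrm{id})-Q_I\ge-\ip{r}{\zeta}_\mu+2\eps\|\xi-\zeta\|_\mu^2-2\eps\|\xi\|_\mu^2\ge-\ip{r}{\zeta}_\mu+\eps\|\zeta\|_\mu^2-4\eps.
\]
With \eqref{eq:three} this yields $Q(\varphi_z)\le Q(\mathrm{id})+30\eps$, a contradiction.
\end{proof}

\subsection{The general case}

Kirszbraun's theorem removes the additive error in \eqref{eq:coarse}. To keep the lower bounds, we add a query beyond $u$ on each ray from a terminal through $u$.

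\begin{proof}[Proof of Proposition \ref{prop:extension}]
Take nonempty finite sets $Y\subseteq X$ and $U_0\subseteq\R^d$, and apply Lemma \ref{lem:finite} to
\[
U=Y\cup\{2u-x\colon u\in U_0,\ x\in Y\}.
\]
Lift $v\in U$ to $\hat v=(v,\sqrt\eta\,\delta_ve_v)\in\R^d\times\R^U$, where the $e_v$ are the standard basis vectors. By \eqref{eq:coarse}, the map $\hat v\mapsto\varphi(v)$ is $\sqrt{1+\eta}$-Lipschitz. Let $\hat F$ be a Kirszbraun extension of it, and put $F(u)=\hat F(u,0)$. Then $F$ is $\sqrt{1+\eta}$-Lipschitz on $\R^d$ and equals $(\Pi,0)$ on $Y$.

Let $u\in U_0$, $x\in Y$ and $v=2u-x$. Since $\delta_v\le2\|u-x\|$,
\[
\|\varphi(v)-F(u)\|\le\sqrt{1+\eta}\,\sqrt{1+4\eta}\,\|u-x\|\le(1+4\eta)\|u-x\|.
\]
By \eqref{eq:term2}, $\|\varphi(v)-F(x)\|\ge2(1-\eta)\|u-x\|$. Hence $\|F(u)-F(x)\|\ge(1-6\eta)\|u-x\|$, and $6\eta\le200\eps$.

Now let $Y$ and $U_0$ increase to countable dense subsets of $X$ and $\R^d$. By the Arzel\`a--Ascoli theorem, a subsequence of the maps $F$ converges locally uniformly. The limit is a $200\eps$-extension of $\Pi$.
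\end{proof}

\section{The Gaussian inequality (proof of Theorem \ref{thm:gauss})}\label{sec:gauss}

Replacing $K$ by its convex hull with an arbitrarily small ball, we may assume that $\|\cdot\|_K$ is a norm. We write $h(x)=\sup_{z\in K}\ip{z}{x}$ for the dual norm, and $w=w(K)=\EE\,h(g)$.

We use the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver}: if two centered Gaussian processes satisfy $\EE(Z_a-Z_b)^2\le\EE(\widetilde Z_a-\widetilde Z_b)^2$ for all $a,b$, then $\EE\sup Z_a\le\EE\sup\widetilde Z_a$. All our processes are bounded families of linear functionals of a finite-dimensional Gaussian vector.

The plan is to remove the levels of the martingale from the coarsest to the finest. Each removal trades a quadratic term for a linear term in a new, independent Gaussian vector. The coefficients of these vectors add in quadrature, which saves the factor $\sqrt J$. The trade is cheap only if distant levels are nearly orthogonal. We treat that case in Subsection \ref{ss:separated} and reduce to it in Subsection \ref{ss:tree}.

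\subsection{Three lemmas}

\begin{lemma}\label{lem:chevet}
\begin{enumerate}
\item[(a)] For vectors $x,\tilde x\in\R^d$ and $\alpha,\tilde\alpha\in\R^N$,
\[
\|x\alpha^T-\tilde x\tilde\alpha^T\|_F^2\le\big\|\|\alpha\|x-\|\tilde\alpha\|\tilde x\big\|^2+\big\|\|x\|\alpha-\|\tilde x\|\tilde\alpha\big\|^2.
\]
\item[(b)] The random variable $\Gamma=\sup_{x\ne0}|\ip{Hx}{x}|/(\|x\|\|x\|_K)$ satisfies $\EE\,\Gamma\le3w$, and
\begin{equation}\label{eq:crude}
|\ip{Hx}{z}|\le\Gamma\big(\|x\|\|z\|_K+\|x\|_K\|z\|\big)\qquad\forall\,x,z\in\R^d.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the right side minus the left side equals
\[
(\|\alpha\|\|x\|-\|\tilde\alpha\|\|\tilde x\|)^2+2\big(\|\alpha\|\|\tilde\alpha\|-\ip{\alpha}{\tilde\alpha}\big)\big(\|x\|\|\tilde x\|-\ip{x}{\tilde x}\big)\ge0.
\]
Taking $\alpha=x=z/\|z\|^{1/2}$ shows that $z\mapsto zz^T/\|z\|$ is $\sqrt2$-Lipschitz. Sudakov--Fernique, applied on $K$ to $H$ and to $-H$, gives $\EE\,\Gamma\le2\sqrt2\,w$. It suffices to prove \eqref{eq:crude} for Euclidean unit vectors, where it follows by polarization.
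\end{proof}

The next lemma makes the trade described above. It is essential that the first term on its right side has coefficient $1$.

\begin{lemma}\label{lem:peel}
Fix $\kappa_1,\dots,\kappa_N>0$. Given a positive semidefinite matrix $M$ and vectors $b_1,\dots,b_N$, put
\[
B=\sum_ib_ib_i^T,\qquad\ell_i=\kappa_ib_i+\kappa_i^{-1}\big(M+\tfrac12B\big)b_i.
\]
Define $\widetilde B$ and $\tilde\ell_i$ in the same way from a positive semidefinite $\widetilde M$ and vectors $\tilde b_i$. Then
\[
\|(M+B)-(\widetilde M+\widetilde B)\|_F^2\le\|M-\widetilde M\|_F^2+\sum_i\|\ell_i-\tilde\ell_i\|^2.
\]
\end{lemma}

\begin{proof}
Let $S=M+\frac12B$ and $\widetilde S=\widetilde M+\frac12\widetilde B$. The left side equals $\|M-\widetilde M\|_F^2+2\ip{S-\widetilde S}{B-\widetilde B}$. Since $S$ is positive semidefinite, $\ip{Sb_i}{b_i}-\ip{S\tilde b_i}{\tilde b_i}\le2\ip{Sb_i}{b_i-\tilde b_i}$, and the symmetric statement holds for $\widetilde S$. Therefore
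\[
2\ip{S-\widetilde S}{B-\widetilde B}\le4\sum_i\ip{Sb_i-\widetilde S\tilde b_i}{b_i-\tilde b_i}.
\]
Now use $4\ip{x}{z}\le\|\kappa_i^{-1}x+\kappa_iz\|^2$.
\end{proof}

The third lemma splits each vector of a subspace, linearly, into a part of small $K$-norm and a part nearly orthogonal to $K$.

\begin{lemma}\label{lem:split}
Let $V\subseteq\R^d$ be a subspace of dimension at most $D$, and let $\Lambda>0$. There is a linear map $\Theta\colon V\to\R^d$ such that, for all $v\in V$, the vectors $v'=\Theta v$ and $v''=v-\Theta v$ satisfy
\[
\|v'\|^2+\|v''\|^2\le\|v\|^2,\qquad\|v'\|_K\le\Lambda\|v\|,\qquad h(v'')\le D\Lambda^{-1}\|v\|.
\]
\end{lemma}

\begin{proof}
The linear maps satisfying the second inequality form a closed convex set. Let $\Theta$ be its element nearest to the inclusion $\iota\colon V\to\R^d$ in Frobenius norm. Then $\ip{\iota-\Theta}{\Theta_1-\Theta}\le0$ for every $\Theta_1$ in the set. Let $v\in V$ be a unit vector. The choice $\Theta_1=\Theta(I-vv^T)$ gives $\ip{v''}{v'}\ge0$, which is the first inequality. The choice $\Theta_1=\Lambda xv^T$ with $x\in K$ gives $\Lambda\ip{v''}{x}\le\ip{\iota-\Theta}{\Theta}\le D$, which is the third.
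\end{proof}

\subsection{Separated systems}\label{ss:separated}

The levels will be grouped into windows $s^2\le j<(s+1)^2$. Put
\[
\lambda_s=2^{s^2},\qquad\Delta_s=2^{s+1},\qquad\text{so that}\quad\lambda_{s+1}\le\Delta_s^2\lambda_s\quad\text{and}\quad\sum_{s\ge0}\Delta_s^{-1}=1.
\]
Fix a residue class $\mathcal S$ modulo $40$. A \emph{system of depth $n$} consists of:
\begin{itemize}
\item a finite probability space with $\sigma$-algebras $\G_0\supseteq\dots\supseteq\G_n$, the last one trivial;
\item a $\G_0$-measurable vector $y$, for which we write $y_s=\E[y\mid\G_s]$;
\item for $0\le s<n$, a $\G_s$-measurable vector $\zeta_s$, a $\G_{s+1}$-measurable number $\rho_s\ge0$, and a $\G_{s+1}$-measurable positive semidefinite matrix $A_s$, with $A_s=0$ unless $s\in\mathcal S$.
\end{itemize}
We require, for all $s$ and all $x\in\R^d$,
\begin{gather}
\rank A_s\le\Delta_s^6,\qquad\E\big[\|y_s\|^2\mid\G_{s+1}\big]\le\lambda_s^{-2}\rho_s^2,\tag{S1}\label{S1}\\
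\big\|A_sx-\E[\ip{\zeta_s}{x}\,y\mid\G_{s+1}]\big\|_K\le\Delta_s^{-9}\rho_s^2\|x\|,\tag{S2}\label{S2}\\
\ip{A_sx}{x}\le\lambda_{s+1}\rho_s^2\,h(x)^2,\tag{S3}\label{S3}\\
\ip{A_sx}{x}\le\Delta_s^{30}\lambda_s^{-3}\rho_s^2\|x\|_K^2.\tag{S4}\label{S4}
\end{gather}
The \emph{matrix} and the \emph{mass} of the system are
\[
M=\sum_{s<n}\E A_s,\qquad\mathfrak m=\E\|y\|_K^2+\sum_{s<n}\E\big(\|\zeta_s\|^2+\Delta_s^{-1}\rho_s^2\big).
\]
Multiplying $y,\zeta_s,\rho_s$ by $t>0$ and $A_s$ by $t^2$ gives a system with matrix $t^2M$ and mass $t^2\mathfrak m$.

\begin{proposition}\label{prop:separated}
For every $n$, we have $\EE\sup\ip{H}{M}\le C(w+1)$, where the supremum is over the systems of depth $n$ and mass at most $1$.
\end{proposition}

\begin{proof}
Let $g$ be a standard Gaussian vector independent of $H$. We bound the larger quantity
\[
R_n=\EE\sup\big\{\ip{H}{M}+3a\ip{g}{\E y}\colon\text{depth }n,\ a\ge0,\ a^2+\mathfrak m\le1\big\}.
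\]
Clearly $R_0\le\frac32w$, so it is enough to show that
\begin{equation}\label{eq:recursion}
R_{n+1}\le R_n+C(w+1)/\Delta_n.
\end{equation}
Write $\Delta=\Delta_n$ and $\lambda=\lambda_n$. Consider a system of depth $n+1$ with $a^2+\mathfrak m\le1$. Then $A_n$ and $\rho_n$ are constant, $\rho_n^2\le\Delta$, and $M=M_0+A_n$ with $M_0=\sum_{s<n}\E A_s$.

\emph{Step 1: small eigenvalues.} Choose an orthonormal eigenbasis of the range of $A_n$. By \eqref{S3}, \eqref{S4} and duality, each of its eigenpairs $(\nu,e)$ satisfies
\begin{equation}\label{eq:eigen}
\sqrt\nu\,\|e\|_K\le\Delta^{3/2}\lambda^{1/2},\qquad\sqrt\nu\,h(e)\le\Delta^{16}\lambda^{-3/2}.
\end{equation}
Call the pair \emph{small} if $\sqrt\nu<\Delta^{-9}\lambda^{-1/2}$, and \emph{large} otherwise. A small pair has $|\nu\ip{He}{e}|\le\Gamma\nu\|e\|_K\le\Gamma\Delta^{-7}$. So the small pairs contribute at most $\Gamma/\Delta$ in total, and we discard them.

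\emph{Step 2: near orthogonality.} A large pair has $h(e)\le\Delta^{25}/\lambda$ by \eqref{eq:eigen}. We claim that
\begin{equation}\label{eq:orth}
\|M_0e\|_K\le\Delta^{-8}.
\end{equation}
Since $A_n\ne0$, we have $n\in\mathcal S$, so only indices $s\le n-40$ contribute to $M_0$. We may thus assume $n\ge40$, and then $\lambda_{n-39}\le\Delta^{-39}\lambda$. By \eqref{S3} and the bound on the mass,
\[
\ip{M_0x}{x}\le\lambda_{n-39}\,h(x)^2\sum_{s<n}\E\rho_s^2\le\Delta^{-38}\lambda\,h(x)^2.
\]
The Cauchy--Schwarz inequality gives $\ip{M_0e}{x}\le\Delta^{-38}\lambda\,h(e)h(x)\le\Delta^{-13}h(x)$, which proves \eqref{eq:orth}.

\emph{Step 3: removing the top window.} Let $\kappa_1,\dots,\kappa_N$ list the powers of $2$ in the interval $[\Delta^{-9}\lambda^{-1/2},\,4\Delta^{3/2}\lambda^{1/2}]$, each repeated $\Delta^6$ times. This list depends only on $n$, and $N\le C\Delta^7$. By \eqref{eq:eigen} and $\|e\|_K\ge\frac12$, we can give each large pair its own index $i$, with $\sqrt{\nu_i}\le\kappa_i\le2\sqrt{\nu_i}$. Put $b_i=\sqrt{\nu_i}\,e_i$, and $b_i=0$ for unused indices.

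Form the vectors $\ell_i$ of Lemma \ref{lem:peel} from $M_0$ and the $b_i$. For a used index,
\[
\ell_i=\beta_iA_ne_i+\frac{\sqrt{\nu_i}}{\kappa_i}M_0e_i,\qquad\beta_i=\frac{\kappa_i}{\sqrt{\nu_i}}+\frac{\sqrt{\nu_i}}{2\kappa_i}\le3.
\]
Let $\alpha_i=\beta_i\ip{\zeta_n}{e_i}$, with $\alpha_i=0$ for unused indices. By \eqref{S2} and \eqref{eq:orth},
\begin{equation}\label{eq:ell}
\|\ell_i-\E[\alpha_iy]\|_K\le4\Delta^{-8}.
\end{equation}
Let $g_1,\dots,g_N$ be new independent standard Gaussian vectors. By Lemma \ref{lem:peel} and Sudakov--Fernique, the expected supremum does not decrease when $\ip{H}{M_0+\sum b_ib_i^T}$ is replaced by $\ip{H}{M_0}+\sum\ip{g_i}{\ell_i}$. By \eqref{eq:ell}, replacing each $\ell_i$ by $\E[\alpha_iy]$ then costs at most $4N\Delta^{-8}w\le Cw/\Delta$.

Let $G$ be the matrix with columns $g,g_1,\dots,g_N$, and let $\alpha=(3a,\alpha_1,\dots,\alpha_N)$. The vector $\alpha$ is $\G_n$-measurable, and $\|\alpha\|^2\le9(a^2+\|\zeta_n\|^2)$. We have shown that
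\begin{equation}\label{eq:step3}
R_{n+1}\le Cw/\Delta+\EE\sup\big\{\ip{H}{M_0}+\E\ip{G\alpha}{y_n}\big\}.
\end{equation}

\emph{Step 4: passing to one atom.} Let $Z\ge0$ be the supremum of $\ip{H}{M}+\ip{G\alpha}{\E y}$ over all systems of depth $n$ and all $\alpha\in\R^{N+1}$ such that
\begin{equation}\label{eq:weight}
\tfrac19\|\alpha\|^2+\mathfrak m+\Delta^{-1}\lambda^2\|\E y\|^2\le1.
\end{equation}
Conditioning our system on an atom of $\G_n$ gives a system of depth $n$, and $\alpha$ is constant on the atom. By \eqref{S1}, the left side of \eqref{eq:weight} has average at most $1$ over the atoms. The expression in braces in \eqref{eq:step3} is the average over the atoms of the expression defining $Z$. By homogeneity, it is at most $Z$.

\emph{Step 5: merging the Gaussian vectors.} Let $g'$ be an independent standard Gaussian vector in $\R^{N+1}$. By Lemma \ref{lem:chevet}(a) and Sudakov--Fernique,
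\[
\EE Z\le\EE\sup\big\{\ip{H}{M}+\|\alpha\|\ip{g}{\E y}+\|\E y\|\ip{g'}{\alpha}\big\}\le R_n+\frac{3\sqrt{\Delta(N+1)}}{\lambda},
\]
where the supremum is subject to \eqref{eq:weight}. The last term is at most $C\Delta^4/\lambda\le C/\Delta$. This proves \eqref{eq:recursion}.
\end{proof}

\subsection{Martingales on a tree}\label{ss:tree}

Give the leaves of the $8$-ary tree of height $n^2$ the uniform probability, and let $\F_j$ be generated by the subtrees of height $j$. A labeling $y$ of the leaves by vectors of $\R^d$ defines a martingale $r_j=\E[y\mid\F_j]$, $0\le j\le n^2$. Its differences are $q_j=r_j-r_{j+1}$.

\begin{proposition}\label{prop:tree}
For each $n$ there is a random variable $\Psi=\Psi(H)$ with $\EE\Psi\le C(w+1)$ such that, for all labelings $y$ and all weights $0\le t_j\le2^j$,
\[
\Big|\sum_{j<n^2}t_j\,\E\ip{Hq_j}{q_j}\Big|\le\Psi\,\N_K(r).
\]
\end{proposition}

\begin{proof}
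Assume $\N_K(r)=1$. Let $\G_s=\F_{s^2}$, so that $y_s=r_{s^2}$. Put
\[
W_s=\{s^2,\dots,(s+1)^2-1\},\qquad\xi_s=\sum_{j\in W_s}t_jq_j,\qquad\Lambda_s=\Delta_s^{-9}\lambda_s.
\]
Then $\E[\xi_s\mid\G_{s+1}]=0$. Martingale differences are orthogonal, so $\sum_s\E\|\xi_s\|^2\le1$.

\emph{Step 1: splitting.} In each window we keep the part that is nearly orthogonal to $K$, and carry the rest to the next finer window. The carried vectors $c_s$ are $\G_s$-measurable and are defined downward from $c_n=0$.

On an atom of $\G_{s+1}$, let $V$ be spanned by $c_{s+1}$ and the values of $y_s$. Then $\dim V\le8^{2s+1}+1\le\Delta_s^6$, and $V$ contains $y_{s+1}$ and the values of $q_j$ for $j\in W_s$. Apply Lemma \ref{lem:split} to $V$ with $\Lambda=\Lambda_s$. In any formula about window $s$, primes refer to this splitting. Thus
\begin{equation}\label{eq:primes}
\|v'\|_K\le\Lambda_s\|v\|,\qquad h(v'')\le\Delta_s^{15}\lambda_s^{-1}\|v\|.
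\end{equation}
Define $c_s=(c_{s+1}+2\xi_s)'$.

The splitting is linear and $\G_{s+1}$-measurable. So $q_j'$ and $q_j''$ are $\F_j$-measurable and have conditional mean zero given $\F_{j+1}$. It follows that
\[
\E\|c_s\|^2+\E\|c_{s+1}''\|^2\le\E\|c_{s+1}\|^2+4\E\|\xi_s\|^2=\E\|c_{s+1}+2\xi_s\|^2.
\]
Summing this inequality and using \eqref{eq:primes}, we get
\begin{equation}\label{eq:carry}
\E\|c_s\|^2\le4,\qquad\E\|c_s\|_K^2\le4\Lambda_s^2,\qquad\sum_s\E\|c_{s+1}''\|^2\le4.
\end{equation}
Define $\sigma_s\ge0$ by
\[
\sigma_s^2=\E\Big[\|y\|_K^2+\sum_{j=s^2}^{(s+1)^2}4^j\|r_j\|^2\ \Big|\ \G_{s+1}\Big]+\|c_{s+1}\|^2+\Lambda_{s+1}^{-2}\|c_{s+1}\|_K^2.
\]
Then $\E\sigma_s^2\le9$, and \eqref{eq:primes} gives
\begin{equation}\label{eq:slack}
\|y_{s+1}\|\le\lambda_{s+1}^{-1}\sigma_s,\qquad\|y_{s+1}'\|_K\le\Delta_s^{-9}\sigma_s,\qquad\|c_{s+1}''\|_K\le2\Delta_s^{-9}\lambda_{s+1}\sigma_s.
\end{equation}

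\emph{Step 2: a telescoping identity.} Set
\begin{align*}
\zeta_s^0&=\xi_s'',&A_s^0&=\sum_{j\in W_s}t_j\,\E\big[q_j''(q_j'')^T\mid\G_{s+1}\big],\\
\zeta_s^\pm&=(\lambda_{s+1}y_{s+1}\pm c_{s+1})'',&A_s^\pm&=\lambda_{s+1}^{-1}\,\zeta_s^\pm(\zeta_s^\pm)^T.
\end{align*}
We use the identities
\begin{gather*}
\ip{Hq_j}{q_j}=\ip{Hq_j''}{q_j''}+2\ip{Hq_j'}{q_j}-\ip{Hq_j'}{q_j'},\qquad\E\ip{Hq_j'}{q_j}=\E\ip{Hq_j'}{y},\\
\E\ip{Hc_{s+1}''}{y}=\E\ip{Hc_{s+1}''}{y_{s+1}},\qquad\ip{H}{A_s^+-A_s^-}=4\ip{Hc_{s+1}''}{y_{s+1}''}.
\end{gather*}
Together they give
\begin{align*}
\E\ip{Hc_{s+1}}{y}+\sum_{j\in W_s}t_j\E\ip{Hq_j}{q_j}
={}&\E\ip{Hc_s}{y}+\E\big\langle H,\,A_s^0+\tfrac14A_s^+-\tfrac14A_s^-\big\rangle\\
&+\E\ip{Hc_{s+1}''}{y_{s+1}'}-\sum_{j\in W_s}t_j\E\ip{Hq_j'}{q_j'}.
\end{align*}
Sum over $s$. The first terms on the two sides telescope to $\E\ip{Hc_0}{y}$, which is at most $4\Gamma$ in absolute value by \eqref{eq:crude} and \eqref{eq:carry}. By \eqref{eq:crude} and \eqref{eq:slack}, $|\ip{Hc_{s+1}''}{y_{s+1}'}|\le3\Gamma\Delta_s^{-9}\sigma_s^2$. By \eqref{eq:primes}, $t_j|\ip{Hq_j'}{q_j'}|\le\Gamma\,4^j\|q_j\|^2$. Therefore
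\begin{equation}\label{eq:reduced}
\Big|\sum_{j<n^2}t_j\E\ip{Hq_j}{q_j}\Big|\le C\Gamma+\sum_{*\in\{0,+,-\}}\Big|\Big\langle H,\sum_s\E A_s^*\Big\rangle\Big|.
\end{equation}

\emph{Step 3: the three families satisfy \eqref{S1}--\eqref{S4} with $\rho_s=4\sigma_s$.} Condition \eqref{S1} is immediate. Write $\E_s$ for the conditional expectation given $\G_{s+1}$; sums are over $j\in W_s$.

For $A_s^0$, the vector in \eqref{S2} is $-\sum t_j\E_s[\ip{q_j''}{x}q_j']$. Its $K$-norm is at most
\[
\Lambda_s\|x\|\sum2^j\E_s\|q_j\|^2\le\Delta_s^{-9}\sigma_s^2\|x\|,
\]
because $\sum2^j\E_s\|q_j\|^2\le\lambda_s^{-1}\sigma_s^2$. Next, $\E_s\|q_j\|_K^2\le4\sigma_s^2$ and $\E_s\|q_j'\|_K^2\le\sigma_s^2$, so $\E_s\|q_j''\|_K^2\le9\sigma_s^2$. As $\sum t_j\le\lambda_{s+1}$, this gives \eqref{S3}. Finally, \eqref{eq:primes} gives $\sum t_j\E_sh(q_j'')^2\le\Delta_s^{30}\lambda_s^{-3}\sigma_s^2$, and \eqref{S4} follows.

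For $A_s^\pm$ we have $\|\zeta_s^\pm\|\le2\sigma_s$ and, by \eqref{eq:slack},
\[
\big\|\lambda_{s+1}^{-1}\zeta_s^\pm-y_{s+1}\big\|_K\le3\Delta_s^{-9}\sigma_s.
\]
This gives \eqref{S2}. It also gives $\|\zeta_s^\pm\|_K\le2\lambda_{s+1}\sigma_s$, and hence \eqref{S3}. Condition \eqref{S4} follows from $h(\zeta_s^\pm)\le2\Delta_s^{15}\lambda_s^{-1}\sigma_s$.

\emph{Step 4: conclusion.} For each family and each residue class $\mathcal S$, replace $A_s^*$ and $\zeta_s^*$ by zero when $s\notin\mathcal S$. This produces $120$ systems. Each has mass at most $C$, by \eqref{eq:carry} and $\E\sigma_s^2\le9$. Let $Z_{\mathcal S}(H)\ge0$ be the supremum in Proposition \ref{prop:separated}. By \eqref{eq:reduced} we may take $\Psi=C\Gamma+C\sum_{\mathcal S}\big(Z_{\mathcal S}(H)+Z_{\mathcal S}(-H)\big)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
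Fix $n$ with $n^2\ge J$. Let $r$ be a martingale of length $J$ with $\N_K(r)\le1$, continued by zeros up to level $n^2$. We label the tree at random. The root receives the only atom of $\F_{n^2}$. The eight children of a vertex of height $j$ receive independent atoms of $\F_{j-1}$, drawn from the conditional law on the atom of their parent. A leaf is labeled by the value of $r_0$ on its atom.

Let $\hat r$ be the resulting martingale on the tree. Put $\Sigma_j=\E r_jr_j^T$, and let $\hat\Sigma_j$ be the mean of $\E\hat r_j\hat r_j^T$ over the random labeling. Given the atom at a vertex of height $j\ge1$, the value of $\hat r_j$ there is the average of eight independent, identically distributed vectors with mean $r_j$. Hence
\[
\hat\Sigma_0=\Sigma_0,\qquad\hat\Sigma_j=\tfrac18\hat\Sigma_{j-1}+\tfrac78\Sigma_j.
\]
This has two consequences. First, $\sum4^j\tr\hat\Sigma_j\le2\sum4^j\tr\Sigma_j$, so the mean of $\N_K(\hat r)$ is at most $2$. Second, $\Sigma_j=\hat\Sigma_j-\frac17(\hat\Sigma_{j-1}-\hat\Sigma_j)$. Setting $\theta_j=2^j$ for $j<J$ and $\theta_j=0$ otherwise, we obtain
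\[
\sum_{j<J}2^j\Sigma_j=\sum_{j<n^2}t_j(\hat\Sigma_j-\hat\Sigma_{j+1})+t_{n^2}\hat\Sigma_{n^2},\qquad t_j=\sum_{i\le j}\theta_i-\frac{\theta_{j+1}}7\in[0,2^{j+1}].
\]
Pair this identity with $H$. The matrix $\hat\Sigma_j-\hat\Sigma_{j+1}$ is the mean of $\E\hat q_j\hat q_j^T$. So Proposition \ref{prop:tree}, with weights $t_j/2$, bounds the contribution of the sum by $4\Psi$. The last term contributes at most $2\Gamma$, since $2^{j+1}\|x\|\|x\|_K\le\|x\|_K^2+4^j\|x\|^2$. Thus $\|H\|_{K,J}\le4\Psi+2\Gamma$, and the theorem follows.
\end{proof}

\section{Random projections (proof of Theorem \ref{thm:main})}\label{sec:proj}

\begin{lemma}\label{lem:half}
Let $P$ be the orthogonal projection onto a uniformly random $n$-dimensional subspace of $\R^{2n}$, and let $R\colon\R^{2n}\to\R^n$ satisfy $R^TR=2P$. Let $K\subseteq\R^{2n}$ be compact, convex and symmetric. Then $\EE\,w(RK)\le w(K)$. If $K$ lies in the ball of radius $2$, then also
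\[
\EE\|R^TR-I\|_{K,J}\le\frac{C(w(K)+1)}{\sqrt n}\qquad\forall\,J\ge1.
\]
\end{lemma}

\begin{proof}
Let $a_k$ be the expected norm of a standard Gaussian vector in $\R^k$. Then $a_{2n}\ge\sqrt2\,a_n$, because $\sqrt{s^2+t^2}\ge(s+t)/\sqrt2$. The vector $R^Tg$ has a rotation-invariant law and expected norm $\sqrt2\,a_n$. Hence $\EE\,w(RK)=w(K)\sqrt2\,a_n/a_{2n}\le w(K)$.

For the second claim, realize $P$ as the projection onto the eigenvectors of the $n$ largest eigenvalues of $H$. The law of $H$ is invariant under orthogonal conjugation and under $H\mapsto-H$. Therefore $\EE[H\mid P]=\beta_n(2P-I)$, where $\beta_n>0$ is the expected average of those $n$ eigenvalues. Wigner's semicircle law gives $\beta_n\ge c\sqrt n$. Now apply Jensen's inequality and Theorem \ref{thm:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\conv(S_X)$, $\delta=\eps/400$ and $J=J_\delta$. Note that $w(K)=w(S_X)\ge\sqrt{2/\pi}$. Let $m=\lceil C_0\delta^{-2}w(K)^2\rceil$, where $C_0$ is a large absolute constant. After adding zero coordinates, we may assume $d=2^km$.

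Let $R_0,\dots,R_{k-1}$ be independent maps as in Lemma \ref{lem:half}, with $R_i$ defined on $\R^{2^{k-i}m}$. Put
\[
\Pi_0=I,\qquad\Pi_{i+1}=R_i\Pi_i,\qquad K_i=\Pi_iK,\qquad E_i=\Pi_i^T\Pi_i-I.
\]
Let $Z_i=\|R_i^TR_i-I\|_{K_i,J}$ if $K_i$ lies in the ball of radius $2$, and $Z_i=0$ otherwise. By Lemma \ref{lem:half}, $\EE\,w(K_i)\le w(K)$ for all $i$, and
\[
\EE\sum_{i<k}Z_i\le\sum_{i<k}\frac{C(w(K)+1)}{\sqrt{2^{k-i-1}m}}\le\frac\delta{10}
\]
if $C_0$ is large enough. Fix an outcome with $\sum Z_i\le\delta/5$.

We claim that $\|E_i\|_{K,J}\le5(Z_0+\dots+Z_{i-1})$ for all $i\le k$. This is clear for $i=0$. If it holds for some $i<k$, then $\|E_i\|_{K,J}\le\delta$. By \eqref{eq:single}, $K_i$ lies in the ball of radius $2$, and for $j<J$,
\[
4^j\|\Pi_ix\|^2\le4^j\|x\|^2+\delta2^j\big(\|x\|_K^2+4^j\|x\|^2\big).
\]
Since $\delta2^J\le4$ and $\|\Pi_ix\|_{K_i}\le\|x\|_K$, every martingale $r$ of length $J$ has $\N_{K_i}(\Pi_ir)\le5\N_K(r)$. As $E_{i+1}-E_i=\Pi_i^T(R_i^TR_i-I)\Pi_i$, we get $\|E_{i+1}-E_i\|_{K,J}\le5Z_i$. This proves the claim.

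Thus $\Pi_k\in\R^{m\times d}$ provides $\delta$-martingale distortion for $S_X$. By Proposition \ref{prop:extension} it has an $(\eps/2)$-extension $F$ into $\R^{m+1}$. The map $f=F/(1+\eps/2)$ has all the required properties.
\end{proof}

\section{Convex hull distortion (proof of Theorem \ref{thm:hull})}\label{sec:hull}

\begin{proof}[Proof of Theorem \ref{thm:hull}(i)]
Let $K=\conv(S_X)$, $E=\Pi^T\Pi-I$ and $J=J_\eps$. The hypothesis gives
\[
|\ip{Ex}{x}|\le2\eps\|x\|\|x\|_K+\eps^2\|x\|_K^2.
\]
Every martingale has $\E\|r_j\|_K^2\le\E\|r_0\|_K^2$. So the Cauchy--Schwarz inequality yields
\[
\|E\|_{K,J}\le\eps\sqrt J+\eps^22^J\le\eps(\sqrt J+4)=:\delta.
\]
For small $\eps$ we have $\delta<1/200$. Since $J_\delta\le J$, Proposition \ref{prop:extension} applies with $\delta$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}(ii)]
Let $\theta=\eps/8$, let $J$ be the largest integer with $2^{J+1}\theta\le1$, and let $d=4^J$. For $0\le j\le J$, let $P_j$ be the projection of $\R^d$ that averages the coordinates over consecutive blocks of length $4^j$. Define
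\[
X=\{0,e_1,\dots,e_d\},\qquad T=\sum_{j=0}^J2^jP_j,\qquad\Pi=(I-\theta T)^{1/2}.
\]
We have $\|P_jx\|\le\min\{\|x\|,2^{-j}\|x\|_1\}$. Summing two geometric series gives $\ip{Tx}{x}\le4\|x\|\|x\|_1$, and so $0\le\|x\|-\|\Pi x\|\le4\theta\|x\|_1$. Since $\|x\|_1\le\sqrt2$ on $\conv(S_X)$, the matrix $\Pi$ provides $\eps$-convex hull distortion.

The number $\tau=\|Te_i\|$ does not depend on $i$, and
\[
\tau^2\ge\sum_j4^j\|P_je_i\|^2=J+1,\qquad\tr T^2=d\tau^2,\qquad\tr T\le2d.
\]
With $t_j=2^{j+1}-1$ we have $T^{-1}=I-\sum_{j=1}^J(t_{j-1}^{-1}-t_j^{-1})P_j$. This matrix has nonpositive off-diagonal entries and positive row sums. Hence
\[
\mathcal D(z)=\sum_{i,k}(T^{-1})_{ik}\ip{z_i}{z_k}
\]
is a nonnegative combination of the quantities $\|z_i-z_k\|^2$ and $\|z_i\|^2$.

Let $F$ be an $\eta$-extension of $\Pi$; we may assume $\eta\le1$. Consider the unit vectors $u_i=Te_i/\tau$ and their images $z_i=F(u_i)$. As $F$ is $(1+\eta)$-Lipschitz and $F(0)=0$,
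\[
\mathcal D(z)\le(1+3\eta)\mathcal D(u)=(1+3\eta)\tau^{-2}\tr T.
\]
Each side of the triangle $0,e_i,u_i$ has an endpoint in $X$. So polarization gives $\ip{z_i}{F(e_i)}\ge\ip{u_i}{e_i}-9\eta$. Since $\sum_i\ip{u_i}{e_i}=\tau^{-1}\tr T$, we obtain
\[
\mathcal D(z)-\frac2\tau\sum_i\ip{z_i}{F(e_i)}\le-\frac{\tr T}{\tau^2}+\frac{24\eta d}\tau.
\]
The left side is a convex quadratic function of $z$. Its minimum over all $z$ is
\[
-\frac1{\tau^2}\tr(T\,\Pi^T\Pi)=-\frac{\tr T}{\tau^2}+\theta d.
\]
Therefore $\eta\ge\theta\tau/24\ge c\eps\sqrt{\log(1/\eps)}$.
\end{proof}

\end{document}
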